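# Sharp Survival Exponents for Truncated Multi-Label Probit and Logistic Regression with Bounded Means

Claude

*Autonomous unpublished manuscript*

## Abstract

In the truncated classification model of Ilyas, Zampetakis and Daskalakis [IZD20], a known filter deletes samples according to a latent response, and the learner sees only labels. Their guarantees concern one label and are polynomial in the inverse survival probability. We determine the best possible exponent when each sample carries $q$ labels, the signs of a latent vector with independent noise.

Suppose that the filter keeps every point with probability at least $\alpha$, that the latent means have bounded Euclidean norm, and that $q=\alpha^{-o(1)}$. The worst-case sample complexity for $d$ covariates and accuracy $\varepsilon$ is then $d\varepsilon^{-2}\alpha^{-r+o(1)}$. For probit regression, $r=4/3$ when $2\le q=o(\log(1/\alpha))$ and $r=\pi/2$ when $q=\omega(\log(1/\alpha))$. For logistic regression, $r=4/3$ whenever $q\ge2$. The classical factors $\pi/2$ and $4/3$ lost by keeping only signs thus become exponents.

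If only each label pattern must survive with probability $\alpha$, then $r=2$. If the norm of the means may grow, no bound polynomial in all the parameters exists. The lower bounds hold for every estimator. The upper bounds are statistical and carry no running-time guarantee.

## 1 Introduction

Data are often selected on a quantity that is never recorded. Enrollment in a study may depend on the severity of several conditions, while the file lists only which conditions are present. Two losses are then combined: samples are *truncated* according to a latent vector, and the surviving vectors are *quantized* to labels.

Each loss is mild on its own. Suppose that a known filter keeps $z$ with probability $\phi(z)\ge\alpha$. If $z$ is observed, accepting each survivor with probability $\alpha/\phi(z)$ removes the bias at a cost of at most $1/\alpha$. The same works if the filter depends only on the labels. If nothing is filtered, replacing a nearly centered Gaussian by its sign costs a factor $\pi/2$ (see [KD19]). One might expect the two costs to multiply.

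The following heuristic, made rigorous in Lemma 4, explains why they do not. Let $z\sim\mathcal N(\theta\mathbf 1/\sqrt q,I_q)$ with $\theta$ near zero. The sufficient statistic is $Y=\sum_jz_j/\sqrt q$. The signs reveal a part $g$ of $Y$ with variance $2/\pi$ and hide a part with variance $1-2/\pi$. By favoring the points of an orthant where $Y$ and $g$ have opposite signs, a filter can cancel the evidence that the orthant carries. This is possible as long as $\exp(-g^2/(2-4/\pi))$ exceeds $\alpha$. The remaining orthants have probability about $\alpha^{\pi/2-1}$, and they survive at rate about $\alpha$. The information left is about $\alpha^{\pi/2}$.

Efficient estimation with an observed truncated response was developed in [Das+18; Das+19], and [KKT25] obtained running time polynomial in the inverse survival mass. Truncation before quantization is the distinctive feature of the model of [IZD20]. That model permits vector responses, but its theorems treat one label and an interval filter, with an unspecified polynomial. Work on truncated Boolean product distributions [FKT20; CP26] filters after quantization, and work on coarse Gaussians [Fot+21; Kal+26] has no filter. In realizable contamination [Ma+24; CKK26] the selection mechanism is unknown, and lower bounds choose one mechanism per hypothesis to make the observed laws agree. Our construction has the same aim, but it must use a single filter that the learner knows.

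**Our Contributions.** For means of bounded norm and $q=\alpha^{-o(1)}$, we show that the worst-case sample complexity is $d\varepsilon^{-2}\alpha^{-r+o(1)}$ as $\alpha\to0$, with $r$ as follows. Throughout, $L=\log(1/\alpha)$.

| Survival guarantee and noise | $q=1$ | $2\le q=o(L)$ | $q=\omega(L)$ |
|---|---|---|---|
| Every point, probit (Theorem 1) | $1$ | $4/3$ | $\pi/2$ |
| Every point, logistic (Theorem 2) | $1$ | $4/3$ | $4/3$ |
| Every label pattern, either noise (Theorem 3) | $2$ | $2$ | $2$ |

The one-label column is a simple baseline. The main work is the many-label construction and the proof that no filter, direction or number of labels gives a worse exponent. For Gaussian noise this rests on a power-mean inequality for the normal distribution function (Lemma 6).

We also show that the exponent is unbounded when labels are rare and the norm of the means grows like $L$ (Theorem 4). For logistic labels that are positive 1% of the time, it exceeds 33.

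## 2 Multi-Label Learning from Truncated Data

### 2.1 Preliminaries

Let $f=e^{-V}$ be the standard Gaussian or standard logistic density, with distribution function $F$, and let $\zeta\sim f$. In the Gaussian case $V'(t)=t$. In the logistic case $V'(t)=\tanh(t/2)$, $V''=2f$, and $V'(\zeta)$ is uniform on $[-1,1]$. In both cases $0<V''\le1$.

For $\mu\in\mathbb R^q$, let $P_\mu$ be the law of $z=\mu+(\zeta_1,\dots,\zeta_q)$ with independent $\zeta_j\sim f$. Call $y=\operatorname{sign}(z)\in\{\pm\}^q$ the *pattern* of $z$. For a measurable filter $\phi:\mathbb R^q\to[0,1]$, put
$$w_\mu(y)=\mathbb E_\mu[\phi\mid y],\qquad N_\mu(y)=P_\mu(y)w_\mu(y),\qquad Z_\mu=\mathbb E_\mu\phi,\qquad Q_\mu=N_\mu/Z_\mu .$$
Thus $Q_\mu$ is the law of the pattern of a surviving sample.

**Definition 1** (Truncated multi-label model)**.** *The learner knows $f$, $\phi$ and the surviving covariates $x_1,\dots,x_n\in\mathbb R^d$. It observes independent patterns $y^{(i)}\sim Q_{\Theta x_i}$ for an unknown $\Theta\in\mathbb R^{q\times d}$.*

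This is Definition 1 of [IZD20] with a linear response and the coordinatewise sign as projection.

**Assumption 1.** (*Norm bound*) Every $\mu=\Theta x_i$ satisfies $\|\mu\|_2\le B$, where $B\ge1$.

**Assumption 2.** (*Pattern survival*) Every $\mu=\Theta x_i$ satisfies $w_\mu(y)\ge\alpha$ for all $y$.

**Assumption 3.** (*Pointwise survival*) $\phi\ge\alpha$ everywhere.

Assumption 3 implies Assumption 2. We call $\mu$ *admissible* if it meets the conditions of Assumptions 1 and 2. For one label and bounded means, Assumption 2 is the survival condition of [IZD20] up to constants. For $q$ labels, their parameter would be $\min_yN_\mu(y)$, which is at most $2^{-q}$ even without truncation.

**Definition 2** (Sample complexity)**.** *Let $\|\Delta\|_n^2=\frac1n\sum_i\|\Delta x_i\|_2^2$. Under given assumptions, $n^\star$ is the least integer with the following property. For every $n\ge n^\star$, every design and every permitted filter, some estimator achieves $\|\hat\Theta-\Theta\|_n\le\varepsilon$ with probability at least 99% for every permitted $\Theta$.*

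If $\frac1n\sum_ix_ix_i^\top\succeq I$, this error bounds the Frobenius error. Our lower bounds use designs where this matrix equals $I$.

Throughout, $\varepsilon\le1/6$ and $\alpha$ is below a sufficiently small constant. Positive constants $c,C$ may change from line to line. They and the threshold on $\alpha$ depend only on $B$, unless stated otherwise.

### 2.2 Approach

We work with the squared Hellinger distance $H^2(\mu,\mu')=\sum_y\big(\sqrt{Q_\mu(y)}-\sqrt{Q_{\mu'}(y)}\big)^2$. The standard methods of Le Cam [LeC73] and Assouad (see [Yu97]) reduce the problem to pairs of means.

**Lemma 1.** *Fix a filter.*

*(a) Suppose that $H^2(\mu,\mu')\ge\gamma\|\mu-\mu'\|_2^2$ for all admissible pairs, where $0<\gamma\le1$. Then $n\ge Cqd\log(2/(\alpha\gamma))/(\gamma\varepsilon^2)$ samples suffice, for every design.*

*(b) If an admissible pair at distance $6\varepsilon$ has $H^2\le\omega\le1/4$, then $n^\star\ge d/(8\omega)$.*

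The proof is in Appendix A. When a pair is fixed, we drop the subscript $\mu$ and use primes for $\mu'$. Any nonzero vectors satisfy $\big\|a/\|a\|-a'/\|a'\|\big\|\le2\|a-a'\|/\|a\|$. Applying this to $\sqrt N$ and $\sqrt{N'}$ gives
$$H^2\le\frac4Z\sum_y\frac{(N'(y)-N(y))^2}{N(y)}.\tag{1}$$

We now build a filter that makes as many of these terms vanish as it can. Let $D=dP'/dP-1$, with positive and negative parts $D_\pm$, and put
$$A_\pm(y)=\mathbb E[D_\pm\mid y],\qquad \ell(y)=A_+(y)-A_-(y)=P'(y)/P(y)-1.$$
Write $A_{\min}$ and $A_{\max}$ for the smaller and larger of $A_\pm(y)$. Within orthant $y$, the *balancing filter* equals $\max(\alpha,A_{\min}/A_{\max})$ on whichever of $\{D>0\}$ and $\{D<0\}$ contributes $A_{\max}$. It equals $1$ elsewhere. Call $y$ *balanced* if $A_{\min}\ge\alpha A_{\max}$.

**Lemma 2.** *The balancing filter satisfies Assumption 3 and*
$$H^2\le\frac{4\alpha}Z\,\mathbb E\big[\ell(y)^2;\ y\text{ is not balanced}\big].$$
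*Every pattern with $A_{\min}\ge2\alpha|\ell|$ is balanced.*

*Proof.* We have $N'(y)-N(y)=P(y)\,\mathbb E[\phi D\mid y]$, which vanishes for balanced $y$. For other $y$,
$$|\mathbb E[\phi D\mid y]|=\alpha A_{\max}-A_{\min}\le\alpha|\ell|.$$
Now use (1) and $N(y)\ge\alpha P(y)$. The last claim follows from $A_{\max}=A_{\min}+|\ell|$ and $\alpha\le1/2$. ∎

### 2.3 Instantiations: One, Two, and Many Labels

**Lemma 3.** *For either noise and every $\delta\in(0,1]$, there are filters and admissible pairs at distance $\delta$ such that:*

*(a) $H^2\le C\delta^2\alpha^2$, for every $q\ge1$;*

*(b) $\phi\ge\alpha$ and $H^2\le C\delta^2\alpha$, for every $q\ge1$;*

*(c) $\phi\ge\alpha$ and $H^2\le C\delta^2\alpha^{4/3}$, for every $q\ge2$.*

*Proof.* Coordinates that have mean zero and are ignored by the filter do not change $H^2$. So take $q=1$ in (a) and (b), and $q=2$ in (c). Let $\mu'=-\mu=\delta\mathbf 1/(2\sqrt q)$. The latent densities $p,p'$ agree at the origin and have bounded second derivatives, so $|p'(z)-p(z)|\le C\delta\|z\|_2$. Also $\int|p'-p|\le C\delta$, and both densities are at least $c$ on the unit ball. In each case we apply (1).

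(a) Let $\phi=\mathbf 1\{|z|\le C\alpha\}$, with $C$ large enough for Assumption 2. Then $|N'-N|\le C\delta\alpha^2$ and $N,Z\ge c\alpha$.

(b) Let $\phi=1$ on $\{|z|\le\sqrt\alpha\}$ and $\phi=\alpha$ elsewhere. Then $|N'-N|\le C\delta\alpha$ and $N,Z\ge c\sqrt\alpha$.

(c) Let $\phi=1$ if $z_1z_2<0$ or $|z_1|+|z_2|\le\alpha^{1/3}$, and $\phi=\alpha$ otherwise. Then $Z\ge c$. The map $(z_1,z_2)\mapsto(-z_2,-z_1)$ exchanges $P$ and $P'$, and it preserves $\phi$ and each mixed quadrant. Hence $N'=N$ on the mixed patterns. On the other two patterns, $|N'-N|\le C\delta\alpha$ and $N\ge c\alpha^{2/3}$. ∎

With many labels, the relevant quantity is the fraction of Fisher information that a sign retains at mean $b$:
$$\rho(b)=\frac{f(b)^2}{J\,F(b)F(-b)},\qquad J=\mathbb E\,V'(\zeta)^2 .$$
For Gaussian noise, $J=1$ and $\rho(0)=2/\pi$. For logistic noise, $J=1/3$ and $\rho(b)=3F(b)F(-b)$, so $\rho(0)=3/4$. Put $\xi=\sqrt L+L^{3/2}/\sqrt q$.

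**Lemma 4.** *Fix $b\in\mathbb R$. Let $q\ge CL$, $\delta\in(0,1]$, $\mu=b\mathbf 1$ and $\mu'=(b+\delta/\sqrt q)\mathbf 1$. The balancing filter gives*
$$H^2\le\delta^2\alpha^{1/\rho(b)}e^{C\xi}.$$
*Here $C$ and the threshold on $\alpha$ depend only on $b$.*

The proof is in Appendix B. Note that $\xi=o(L)$ when $q=\omega(L)$, and $\xi\le2\sqrt L$ when $q\ge L^2$.

## 3 Theoretical Analysis for Probit and Logistic Regression

We now show that these constructions give the worst exponents for bounded means. The statement for all filters and dimensions reduces to an inequality in one variable. Let
$$M_\pm(s)=\mathbb E\big[e^{-sV'(\zeta)}\mid\pm\zeta>0\big],$$
and consider the condition
$$\tfrac12\big(M_+(s)^{-\kappa}+M_-(s)^{-\kappa}\big)\ge1\quad\text{for all }s\ge0.\tag{2}$$
By monotonicity of power means, (2) for one $\kappa>0$ implies (2) for all larger $\kappa$.

**Lemma 5.** *Fix any $q$ and any filter, and let $\mu,\mu'$ be admissible and at distance $\delta$.*

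*(a) If $\phi\ge\alpha$ and (2) holds for some $\kappa\in[1/3,1]$, then $H^2\ge\delta^2\alpha^{1+\kappa}e^{-C\sqrt L}$.*

*(b) If (2) holds for $\kappa=1$, then $H^2\ge\delta^2\alpha^2e^{-C\sqrt L}$.*

*(c) If $\phi\ge\alpha$ and $q\le L$, then $H^2\ge\delta^2\alpha^{4/3}e^{-C(\sqrt L+q)}$. When $q=1$, the exponent $4/3$ can be replaced by $1$.*

The proof is in Appendix C. It finds a set of patterns whose evidence is too strong for the filter to cancel, and uses (2) to bound the probability of that set from below.

### 3.1 Probit Regression

**Lemma 6.** *Gaussian noise satisfies (2) with $\kappa=\pi/2-1$. Equivalently, for all $s\ge0$,*
$$\tfrac12\big[(2F(s))^{-\kappa}+(2F(-s))^{-\kappa}\big]\ge e^{\kappa s^2/2}.$$

*Proof.* The two forms agree because $M_\pm(s)=2e^{s^2/2}F(\mp s)$. For $t\in[0,1)$, let
$$m(t)=\Big[\tfrac12\big((1+t)^{-\kappa}+(1-t)^{-\kappa}\big)\Big]^{-1/\kappa}.$$
We must show that $m(2F(s)-1)\le e^{-s^2/2}$. We have $m(0)=1$, $m'(0)=0$, $m'<0$ on $(0,1)$, and $m(1^-)=0$. Differentiating twice gives
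$$m\,m''=-\tfrac\pi2R,\qquad R=m^{2+2\kappa}(1-t^2)^{-2-\kappa}.$$

Say that a function has *type* $(+,-)$ if it is nonnegative up to some point and nonpositive afterwards, where either part may be empty. A function that vanishes at $0$ and has a derivative of this type is itself of this type.

Substituting $t=\tanh x$ gives $\sqrt R=\cosh x/(\cosh\kappa x)^{1+1/\kappa}$, so
$$\frac d{dx}\log\sqrt R=\tanh x-(1+\kappa)\tanh\kappa x .$$
The ratio $\tanh(\kappa x)/\tanh x$ is increasing, since its logarithmic derivative is $2\kappa/\sinh(2\kappa x)-2/\sinh(2x)>0$. The displayed derivative therefore has type $(+,-)$. Hence so do $\log R$ and $R-1$.

Next let $K=(m')^2+\pi\log m$. Then $K(0)=0$ and $K'=\pi(-m'/m)(R-1)$, so $K$ has type $(+,-)$.

Finally let $\tilde s(t)=\sqrt{-2\log m(t)}$ and $\Psi(t)=2F(\tilde s(t))-1-t$. Then
$$\Psi'=\sqrt{2/\pi}\,|m'|/\tilde s-1,$$
which has the sign of $K$. So $\Psi$ first rises and then falls. Since $\Psi(0)=\Psi(1^-)=0$, we get $\Psi\ge0$. At $t=2F(s)-1$ this says $\tilde s(t)\ge s$, as required. ∎

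**Theorem 1** (Main result for probit regression)**.** *Fix $B\ge1$, and take Gaussian noise under Assumptions 1 and 3. Then*
$$n^\star\le\frac{qd}{\varepsilon^2}\,\alpha^{-\pi/2}e^{C\sqrt L}\quad\text{for all }q,\qquad\qquad n^\star\ge\frac d{\varepsilon^2}\,\alpha^{-\pi/2}e^{-C\xi}\quad\text{for }q\ge CL.$$
*For $2\le q\le L$,*
$$c\,\frac d{\varepsilon^2}\,\alpha^{-4/3}\le n^\star\le\frac d{\varepsilon^2}\,\alpha^{-4/3}e^{C(\sqrt L+q)}.$$
*For $q=1$, the last display holds with $1$ in place of $4/3$.*

*Proof.* The upper bounds follow from Lemmas 5(a,c), 6 and 1(a). The lower bounds follow from Lemma 1(b), applied to Lemma 4 with $b=0$ and to Lemma 3(b,c), in each case with $\delta=6\varepsilon$. ∎

### 3.2 Logistic Regression

For logistic noise, (2) is Lin's inequality between the logarithmic mean and the power mean of order $1/3$ [Lin74]. We include a short proof.

**Lemma 7.** *Logistic noise satisfies (2) with $\kappa=1/3$.*

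*Proof.* With $t=s/2$ we have $M_\pm(s)=e^{\mp t}\sinh(t)/t$. So (2) reads $\cosh^3(t/3)\ge\sinh(t)/t$. The left side equals $(\cosh t+3\cosh(t/3))/4$. The coefficients of $t^{2k}/(2k)!$ on the two sides are $(1+3^{1-2k})/4$ and $1/(2k+1)$. They agree for $k=0,1$, and the first is larger for $k\ge2$. ∎

**Theorem 2** (Main result for logistic regression)**.** *Fix $B\ge1$, and take logistic noise under Assumptions 1 and 3. For every $q\ge2$,*
$$c\,\frac d{\varepsilon^2}\,\alpha^{-4/3}\le n^\star\le\frac{qd}{\varepsilon^2}\,\alpha^{-4/3}e^{C\sqrt L}.$$
*For $q=1$, the same holds with $1$ in place of $4/3$.*

*Proof.* Combine Lemma 1 with Lemmas 3(b,c), 5(a,c) and 7. ∎

### 3.3 Hard Windows and Rare Labels

Assumption 2 permits filters that vanish on part of the space, such as the intervals of [IZD20].

**Theorem 3** (Pattern survival)**.** *Fix $B\ge1$. For either noise under Assumptions 1 and 2, and for every $q\ge1$,*
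$$c\,\frac d{\varepsilon^2}\,\alpha^{-2}\le n^\star\le\frac{qd}{\varepsilon^2}\,\alpha^{-2}e^{C\sqrt L}.$$

*Proof.* Lemmas 6 and 7 give (2) for $\kappa=1$. Combine Lemma 1 with Lemmas 3(a) and 5(b). ∎

The constants above depend on $B$. The next result shows that this dependence cannot be replaced by a polynomial factor, even at the price of a larger fixed exponent.

**Theorem 4** (Rare labels)**.** *Fix $b\in\mathbb R$ and either noise, and let $\alpha$ be small enough in terms of $b$. Take $q=\lceil L^2\rceil$ and $B=|b|\sqrt q+1$. Under Assumptions 1 and 3,*
$$n^\star\ge\frac d{\varepsilon^2}\,\alpha^{-1/\rho(b)}e^{-C_b\sqrt L}.$$
*Under Assumptions 1 and 2, the same bound is witnessed by a $\{0,1\}$-valued filter. In neither setting is $n^\star$ bounded by a polynomial in $q,d,B,1/\varepsilon$ and $1/\alpha$.*

*Proof.* The bound follows from Lemmas 4 and 1(b), whose constants do not depend on $B$.

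Lyapunov's convexity theorem (see [Lind66]) says that, given finitely many atomless finite measures and a measurable $\phi$ with values in $[0,1]$, some indicator function has the same integral as $\phi$ under each measure. Apply it to $P$ and $P'$ in each orthant. The resulting indicator filter has the same $N$ and $N'$.

Finally, $q$ and $B$ are polylogarithmic in $1/\alpha$, and $\rho(b)\to0$ as $|b|\to\infty$. ∎

In these instances, for each label and each of its two values, a sample survives and shows that value with probability at least $c_b\alpha$. So the polynomial guarantees of [IZD20] also fail to extend when their survival condition is imposed one label at a time.

## 4 Conclusion

With bounded means, pointwise survival and sufficiently many labels, the worst-case exponent of $1/\alpha$ in probit and logistic regression is the reciprocal of the efficiency of a sign.

Several questions remain. Our estimator searches a net, and we do not know whether the rates can be attained in polynomial time. The upper and lower bounds differ by a factor $q$, which matters once $q$ is polynomial in $1/\alpha$. We have not determined the probit exponent at $q=\Theta(L)$, and for rare labels we prove only a lower bound.

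## A Proof of Lemma 1

**Part (a).** Since $V''\le1$, we have $f(t-a)^2/f(t)\le e^{a^2}f(t-2a)$. Hence $\chi^2(P'\|P)\le e^{\delta^2}-1$ for means at distance $\delta$. For an admissible pair, data processing from the filtered latent laws gives
$$\chi^2(Q'\|Q)\le\frac{Z}{(Z')^2}\,\chi^2(P'\|P)\le C\alpha^{-2}\delta^2.\tag{3}$$

Identify parameters at $\|\cdot\|_n$-distance zero. The permitted parameters then form a bounded set in a normed space of dimension at most $qd$. Take a maximal $\varrho$-separated subset, where $\varrho=c_0\alpha\sqrt\gamma\,\varepsilon\le\varepsilon/2$ and $c_0$ is a small constant. Let $\hat\Theta$ maximize the likelihood over this net. Let $\Theta_0$ be a net point within $\varrho$ of the true parameter.

Suppose first that the data come from $\Theta_0$. Apply Markov's inequality to the square root of the likelihood ratio. A net point $\Theta_1$ has likelihood at least that of $\Theta_0$ with probability at most
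$$\prod_i\big(1-\tfrac12H^2(\Theta_0x_i,\Theta_1x_i)\big)\le e^{-n\gamma\|\Theta_1-\Theta_0\|_n^2/2}.$$
For $k\ge1$, at most $(3k\varepsilon/\varrho)^{qd}$ net points lie within $(k+1)\varepsilon/2$ of $\Theta_0$. For $n$ as stated, the event $\|\hat\Theta-\Theta_0\|_n\ge\varepsilon/2$ therefore has probability at most
$$\sum_{k\ge1}(3k\varepsilon/\varrho)^{qd}e^{-n\gamma k^2\varepsilon^2/8}\le e^{-n\gamma\varepsilon^2/10}.$$

By Cauchy–Schwarz and (3), the square of its probability under the true parameter is at most
$$\exp\big(C\alpha^{-2}n\varrho^2-n\gamma\varepsilon^2/10\big)\le e^{-n\gamma\varepsilon^2/20}\le10^{-4}.$$
Outside this event the error is at most $\varepsilon$.

**Part (b).** Use each covariate $\sqrt d\,e_1,\dots,\sqrt d\,e_d$ exactly $k=\lfloor1/(4\omega)\rfloor$ times. Choose the columns of $\sqrt d\,\Theta$ independently and uniformly from $\{\mu,\mu'\}$. The two possible laws of the samples for one column have total variation distance at most $\sqrt{k\omega}\le1/2$.

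Round each column of $\sqrt d\,\hat\Theta$ to the nearer of $\mu$ and $\mu'$. Each rounded column is wrong with probability at least $1/4$. So with probability at least $1/7$, at least $d/8$ columns are wrong. In that case $\|\hat\Theta-\Theta\|_n^2\ge(3\varepsilon)^2/8>\varepsilon^2$. Hence $n^\star>dk\ge d/(8\omega)$. ∎

## B Proof of Lemma 4

Constants in this appendix depend only on $b$. Write $\rho=\rho(b)$ and $v=(1-\rho)J>0$, and put
$$Y=\frac1{\sqrt q}\sum_jV'(z_j-b),\qquad g=\mathbb E[Y\mid y]=\frac1{\sqrt q}\sum_j\frac{y_jf(b)}{F(y_jb)}.$$
The summands of $g$ are independent, bounded and centered, with variance $\rho J$.

Taylor expansion of $\log F$ gives $\log(1+\ell)=\delta g+O(\delta^2)$. Since $0<V''\le1$, we also have $\delta Y-\delta^2/2\le\log(1+D)\le\delta Y$. Therefore
$$|\ell|\le\delta e^{C(1+|g|)},\qquad A_\pm\ge\tfrac\delta2\,P(\pm Y\ge2\mid y).\tag{4}$$

**Conditional tails.** We use Cramér's tilting argument. Fix a pattern with $|g|\le\sqrt{2vL}$, and let $\Lambda(\tau)=\log\mathbb E[e^{\tau Y}\mid y]$.

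Given $y$, the summands of $Y$ are independent. Each $V'(z_j-b)$ has one of two fixed nondegenerate laws with all exponential moments. So on $|\tau|\le\sqrt q$ we have $c\le\Lambda''\le C_0^2$ for a constant $C_0$, and $|\Lambda'''|\le C/\sqrt q$. Moreover,
$$\Lambda'(0)=g,\qquad\Lambda''(0)=v+O(|g|/\sqrt q).$$
The second identity holds because $\Lambda''(0)$ and $g/\sqrt q$ are both affine in the fraction of positive labels. They equal $v$ and $0$ when that fraction is $F(b)$.

Since $q\ge CL$, for each sign there is a $\tau$ with $|\tau|\le C(1+|g|)\le\sqrt q$ and $\Lambda'(\tau)=\pm(2+2C_0)$. Under the law tilted by $e^{\tau Y}$, Chebyshev's inequality puts $\pm Y$ in $[2,2+4C_0]$ with probability at least $3/4$. Also
$$\Lambda(\tau)\ge\tau g+\tfrac12v\tau^2-C\xi\ge-\frac{g^2}{2v}-C\xi.$$
Undoing the tilt gives
$$P(\pm Y\ge2\mid y)\ge\tfrac34e^{\Lambda(\tau)-C|\tau|}\ge\exp\Big(-\frac{g^2}{2v}-C\xi\Big).\tag{5}$$

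**Balanced patterns.** Let $t^2=2v(L-C_1\xi)$ for a large constant $C_1$. This is positive when $L$ and $q/L$ are large enough. By (4) and (5), every pattern with $|g|\le t$ has $A_{\min}\ge2\alpha|\ell|$, so it is balanced.

In each orthant the filter equals $1$ on at least one of $\{Y\ge2\}$ and $\{Y\le-2\}$. Since $P(|g|\le2)\ge3/4$, (5) also gives $Z\ge e^{-C\xi}$.

**The remaining patterns.** The summands of $g$ are bounded, so
$$\log\mathbb Ee^{\tau g}\le\tfrac12\rho J\tau^2+C|\tau|^3/\sqrt q\quad\text{for all }\tau.$$
Use (4) and $\mathbf 1\{|g|>t\}\le e^{\theta(|g|-t)}$ with $\theta=t/(\rho J)$. This gives
$$\mathbb E[\ell^2;|g|>t]\le\delta^2\exp\Big(-\frac{t^2}{2\rho J}+C\xi\Big)\le\delta^2\alpha^{(1-\rho)/\rho}e^{C\xi}.$$
Lemma 2 now yields $H^2\le\delta^2\alpha^{1/\rho}e^{C\xi}$. ∎

## C Proof of Lemma 5

We prove the three parts together. Put $\iota=1$ in (a) and (c), and $\iota=0$ in (b). Take $\kappa=1$ in (b) and $\kappa=1/3$ in (c).

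### C.1 The likelihood ratio

Assume $\delta>0$. Let $u=(\mu'-\mu)/\delta$ and $\beta_j=\max(|\mu_j|,|\mu_j'|)$, so that $\sum_j\beta_j^2\le2B^2$. Define
$$S_j(t)=\int_0^1V'\big(t-\mu_j-\theta(\mu_j'-\mu_j)\big)\,d\theta,\qquad X_j=S_j(z_j)-S_j(0),\qquad X=\sum_ju_jX_j.$$
Then $\log(dP'/dP)=\delta X+t_0$, where $t_0=\delta\sum_ju_jS_j(0)$. Since $|S_j(0)|\le\beta_j$, we have $|t_0|\le C$.

Exchanging $\mu$ and $\mu'$ replaces $X$ by $-X$, and it replaces $\mathbb E[\phi e^{\delta X}]/Z$ by its reciprocal. We may therefore assume that this ratio is at most $1$. Put $m(y)=\mathbb E[\phi X\mid y]/w(y)$. By Jensen's inequality,
$$\frac{Q'(y)}{Q(y)}=\frac{\mathbb E[\phi e^{\delta X}\mid y]}{w(y)}\cdot\frac Z{\mathbb E[\phi e^{\delta X}]}\ge e^{\delta m(y)}.$$
Consequently,
$$H^2\ge\frac{\delta^2}{4Z}\,\mathbb E\big[w(y)\,m(y)_+^2\big].\tag{6}$$

After reflecting and permuting coordinates, assume $u_1\ge u_2\ge\dots\ge0$. Let $\eta=(\sum_{j\ge2}u_j^2)^{1/2}$. We use three facts.

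**(F1)** *$X_j$ has the sign of $z_j$. Its density is at most $C$ under $P$ and $P'$, also after conditioning on $y_j$.*

For Gaussian noise, $S_j'=1$. For logistic noise, $V''=2f$ and $f(t+a)\ge e^{-|a|}f(t)$. In both cases $S_j'(t)\ge c\max\{f(t-\mu_j),f(t-\mu_j')\}$. Each value of $y_j$ has probability at least $c$, and the claim follows.

**(F2)** *If a law $\nu$ has density at most $C/\alpha$ with respect to $P$ or $P'$, then $\mathbb E_\nu|\sum_ja_jX_j|\le C\|a\|_2\sqrt L$ for every vector $a$.*

We have $|X_j-V'(z_j-\mu_j)|\le3\beta_j$, and likewise with $\mu_j'$. Since $V'(\zeta)$ is centered and sub-Gaussian, $\exp\big((\sum_ja_jX_j)^2/(C\|a\|_2^2)\big)$ has mean at most $2$ under $P$ and $P'$. Its mean under $\nu$ is at most $C/\alpha$, and Jensen's inequality gives the claim. The same comparison gives $|\mathbb EX_j|\le3\beta_j$.

**(F3)** *There is a constant $c_1>0$ with $\mathbb E[\,|X-t|\mid y]\ge c_1$ for all $t$ and $y$.*

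Given $y$, the $X_j$ are independent. Their variances are at least $c$ by (F1), and their fourth moments are at most $C$. So $X$ has conditional variance at least $c$ and conditional fourth central moment at most $C$. Hölder's inequality bounds its mean absolute deviation from below. That deviation is at most $2\,\mathbb E[\,|X-t|\mid y]$.

### C.2 One dominant coordinate

Suppose first that $Z\ge\eta e^{C_1\sqrt L}$, where $C_1$ is a large constant. This always holds when $q=1$. We show that the first label alone carries enough information.

Let $n_\pm=\mathbb E[\phi;\,y_1=\pm]$, and let $\nu_\pm$ have density $\phi\,\mathbf 1\{y_1=\pm\}/n_\pm$ with respect to $P$. Define $n_\pm'$ and $\nu_\pm'$ from $P'$ in the same way. All four masses are at least $c\alpha$.

We have $n_\pm'/n_\pm=\mathbb E_{\nu_\pm}e^{\delta X+t_0}$ and $n_\pm/n_\pm'=\mathbb E_{\nu'_\pm}e^{-\delta X-t_0}$. Jensen's inequality and (F2) give $|\log(n_\pm'/n_\pm)|\le C\sqrt L$. Jensen's inequality also gives
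$$\psi:=\log\frac{n_+'n_-}{n_+n_-'}\ge\delta\big(\mathbb E_{\nu_+}X-\mathbb E_{\nu_-'}X\big).$$

Under $\nu_+$, (F1) shows that $X_1$ is positive with density at most $C/n_+$. Its mean is therefore at least $cn_+$. If $\phi\ge\alpha$, its mean is also at least $\alpha\,\mathbb E(X_1)_+/n_+\ge c\alpha/n_+$. The same bounds hold for $-X_1$ under $\nu_-'$, with $n_-'$ in place of $n_+$.

Let $n_0=\min(n_+,n_-)$. Applying (F2) to the other coordinates, we obtain
$$\psi/\delta\ge u_1e^{-C\sqrt L}\big(Z+\iota\alpha/n_0\big)-C\eta\sqrt L .$$
For $C_1$ large, $u_1\ge1/2$ and the subtracted term is at most half of the first.

The number $\psi$ is the difference between the log-odds of $y_1$ under $Q'$ and under $Q$. So for one value of $y_1$, the log-probabilities differ by at least $\psi/2$. By data processing, $H^2\ge c(n_0/Z)\min(\psi^2,1)$. If $\psi\ge1$, this is at least $c\alpha\delta^2$, since $\delta\le2B$. Otherwise,
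$$H^2\ge\delta^2e^{-C\sqrt L}\,\frac{n_0}Z\Big(Z+\frac{\iota\alpha}{n_0}\Big)^2\ge\delta^2e^{-C\sqrt L}(n_0Z+2\iota\alpha).$$
Since $n_0Z\ge c\alpha^2$, all parts of the lemma hold in this case.

From now on, $q\ge2$ and $\eta\ge Ze^{-C_1\sqrt L}$.

### C.3 A rare set of informative patterns

We tilt the law of the pattern. Large and small coordinates are treated separately, as in tail estimates for Rademacher sums [Mon90]. For $s\ge0$, let
$$M_j(s,\pm)=\mathbb E[e^{-sX_j}\mid y_j=\pm],\qquad G_j(s)=\log\mathbb E\,M_j(s,y_j)^{-\kappa}.$$
For $\lambda>0$, put $s_j=\lambda u_j$ and $\bar s_j=\max(1,s_j)$. Define
$$W(y)=-\log\mathbb E[e^{-\lambda X}\mid y]=-\sum_j\log M_j(s_j,y_j),\qquad G=\sum_jG_j(s_j),\qquad U=\sum_j\min(s_j^2,1).$$
Then $\tilde P(y)=P(y)e^{\kappa W(y)-G}$ is a product probability law on patterns. Let $h$ and $\sigma^2$ be the mean and variance of $W$ under $\tilde P$.

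**The normalizer.** By (F1), $M_j(s,+)\le\min(1,C/s)$. Since $P(y_j=+)\ge c$,
$$G_j(s)\ge\kappa\log\max(1,s)-C.\tag{7}$$
In particular, $G_j(s)\ge0$ once $s$ exceeds a constant $s_0\ge1$.

Now consider parts (a) and (b). The quantity $G_j(s)$ is a smooth function of $(s,\mu_j,\mu_j')$ that vanishes at $s=0$. By (2), it is nonnegative when $\mu_j=\mu_j'=0$. Bounding its mixed derivatives on a compact set gives $G_j(s)\ge-Cs\beta_j$ for $s\le s_0$. Hence $G_j(s)\ge-C\beta_j\min(s,1)$ for every $s$.

Use this bound and Cauchy–Schwarz for $j\ge3$, and use (7) for $j=1,2$. In part (c), use (7) for every $j$. The result is
$$G\ge\kappa\log(\bar s_1\bar s_2)-\begin{cases}C(1+\sqrt U)&\text{in (a) and (b)},\\ Cq&\text{in (c)}.\end{cases}\tag{8}$$

**The fluctuations.** Let $\Delta_j=\log\big(M_j(s_j,-)/M_j(s_j,+)\big)$. By Jensen's inequality and (F1),
$$\Delta_j\ge\log M_j(s_j,-)\ge cs_j.$$
The tilt shifts the log-odds of $y_j$ by $\kappa\Delta_j$, starting from a bounded value. By Pinsker's inequality, coordinate $j$ contributes at least $c\min(\Delta_j^2,1)$ to $\mathrm{KL}(\tilde P\|P)=\kappa h-G$. It contributes at most $Ce^{-\kappa\Delta_j}\Delta_j^2\le C\min(\Delta_j^2,1)$ to $\sigma^2$. Therefore
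$$U+\sigma^2\le C(\kappa h-G),\qquad\sigma^2\le Cq.\tag{9}$$

**The choice of $\lambda$.** The contribution of coordinate $j$ to $h$ is smooth in $(s_j,\mu_j,\mu_j')$. It vanishes at $s_j=0$, where its derivative in $s_j$ is $\mathbb EX_j=O(\beta_j)$. So at $\lambda=1$,
$$h\le C\sum_j(u_j\beta_j+u_j^2)\le C.$$
As $\lambda\to\infty$, (7) gives $\kappa h\ge G\to\infty$, while $\sigma^2\le Cq$. Since $L$ is large, continuity yields a $\lambda\ge1$ with
$$h-2\sigma+\iota\log\lambda=L+C_2,\qquad C_2=\max\{1,\log(4/c_1)\}.\tag{10}$$

For this $\lambda$, (8)–(10) give $U+\sigma^2\le C(L+\sigma+\sqrt U)$, where part (c) uses $q\le L$. Hence $U+\sigma^2\le CL$.

**The set.** Let $\mathcal E=\{y:|W(y)-h|\le2\sigma\}$, so that $\tilde P(\mathcal E)\ge3/4$. By (10),
$$\mathbb E[e^{-\lambda X}\mid y]\le\alpha\lambda^\iota e^{-C_2}\quad\text{for }y\in\mathcal E.\tag{11}$$
Put $\vartheta=\sqrt L$ in (a) and (b), and $\vartheta=\sqrt L+q$ in (c). Undoing the tilt and using (8) and (10),
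$$P(\mathcal E)\ge\tfrac34e^{G-\kappa(h+2\sigma)}\ge e^{-C\vartheta}\big(\alpha\lambda^\iota\bar s_1\bar s_2\big)^\kappa.$$

For $j\ge k$ we have $s_j\le\bar s_k\min(s_j,1)$. Hence $\lambda\le\bar s_1\sqrt U$ and $\lambda\eta\le\bar s_2\sqrt U$. Using $U\le CL$, $\eta\ge Ze^{-C_1\sqrt L}$ and $Z^\kappa\ge Z$, we conclude that
$$P(\mathcal E)\ge e^{-C\vartheta}\,\alpha^\kappa\lambda^{(2+\iota)\kappa}Z.\tag{12}$$

### C.4 Completing the proof

**Part (b).** Here $\iota=0$ and $\kappa=1$. For $y\in\mathcal E$, Jensen's inequality and (11) give
$$e^{-\lambda m(y)}\le\frac{\mathbb E[\phi e^{-\lambda X}\mid y]}{w(y)}\le e^{-1}.$$
So $m(y)\ge1/\lambda$ and $w(y)m(y)^2\ge\alpha/\lambda^2$. By (6) and (12), $H^2\ge\delta^2\alpha^2e^{-C\sqrt L}$.

**Parts (a) and (c).** Here $\iota=1$ and $\alpha\le\phi\le1$. For $y\in\mathcal E$, use (F3), (11) and the inequality $(1-x)_+\le e^{-x}$:
$$\begin{aligned}\mathbb E[\phi\,(X-1/\lambda)\mid y]&\ge\alpha\,\mathbb E[\,|X-1/\lambda|\mid y]-2\,\mathbb E[(1/\lambda-X)_+\mid y]\\&\ge c_1\alpha-\frac2\lambda\,\mathbb E[e^{-\lambda X}\mid y]\ \ge\ \frac{c_1\alpha}2.\end{aligned}$$
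It follows that $m(y)\ge1/\lambda$ and $w(y)m(y)\ge c_1\alpha/2$. So $w(y)m(y)^2\ge c_1\alpha/(2\lambda)$. By (6) and (12),
$$H^2\ge\delta^2e^{-C\vartheta}\alpha^{1+\kappa}\lambda^{3\kappa-1}.$$
Since $\lambda\ge1$ and $\kappa\ge1/3$, the last factor is at least $1$. ∎
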